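# Nonparametric Regression without Reach using Deep Networks: Rendered Images and Algebraic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for deep networks on low-dimensional data usually assume a smooth $d$-dimensional manifold of reach $\tau$, and pay for an atlas of order $\tau^{-d}$ charts. The standard example of such data, images of an object with $d$ pose parameters, violates this assumption. We develop a theory that starts from the mechanism generating the data. Each of the $D$ coordinates is an unknown semi-algebraic function of the $d$ parameters, of bounded complexity, and the target is $\beta$-Hölder in the parameters. Corners, discontinuities and self-intersections are allowed. If the parameters have a bounded density and are almost surely determined up to finitely many choices, least squares over deep networks attains the risk $n^{-2\beta/(2\beta+d)}+D/n$ up to logarithms. Both terms are minimax optimal, whereas kernel methods need order $D^d$ samples. For intrinsically smooth functions on algebraic manifolds, we show that the cost of small reach for ReLU networks is an additive $\log(1/\tau)$ weights. This order is optimal and requires growing depth. With the squared ReLU, the reach costs nothing.

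## 1 Introduction

Deep networks learn from images with hundreds of thousands of pixels, using far fewer samples than classical nonparametric theory requires. The usual explanation is that images are governed by a few parameters, such as the rotation, position and joint angles of an object.

Chen, Jiang, Liao and Zhao (2022) made this explanation quantitative. They model the data as a smooth $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ of reach $\tau$. For a $\beta$-Hölder target, they prove that deep ReLU networks attain the mean squared error

$$
c\left(n^{-\frac{2\beta}{2\beta+d}}+\frac Dn\right)\log^3 n. \tag{1}
$$

Their network first determines the chart containing the input. It has order $\mathrm{vol}(\mathcal M)/\tau^d$ charts to choose from, and this number enters the constant $c$.

Two gaps separate (1) from the phenomenon it is meant to explain. First, images with edges do not form a manifold with controlled reach and volume. At infinite resolution their manifold is not even differentiable (Donoho and Grimes, 2005; Wakin et al., 2005). Second, classical methods also adapt to a fixed smooth manifold, so (1) does not show an advantage of deep networks.

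Geometric assumptions cannot simply be dropped, since no estimator is uniformly consistent over all embedded circles (Niyogi, 2013). We replace them with a bound on the algebraic complexity of the data, and address both gaps.

### 1.1 Summary of main results

We observe $y_i=f_0(x_i)+\xi_i$ with $x_i=G(z_i)$. The parameters $z_i\in[0,1]^d$ are hidden, the generator $G$ is unknown, and $f_0\circ G$ is $\beta$-Hölder. Each coordinate of $G$ is semi-algebraic of complexity $\Delta$. For a rendered polyhedral scene, $\Delta$ does not depend on the resolution.

1. **No atlas is needed.** Under a density and a rank condition, networks with about $\epsilon^{-d/\beta}+D$ weights approximate $f_0$ to accuracy $\epsilon$, although the data may occupy order $D^d$ charts. Least squares attains (1), up to logarithms, with no dependence on reach or volume. For ReLU networks the bound also involves the number of bits in the coefficients of $G$. For squared ReLU networks it holds for all real coefficients (Theorems 1 and 3).

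2. **The bound is optimal, and kernel methods miss it.** Both terms of (1) are necessary in our model. Every estimator that is linear in the responses, and every kernel machine, has constant risk until $n$ reaches order $D^d$ (Theorem 4).

3. **On algebraic manifolds, depth turns $\tau^{-d}$ into $\log(1/\tau)$.** For intrinsically smooth targets, ReLU networks achieve uniform error $\epsilon$ with $O\big((\epsilon^{-d/\beta}+\log\frac1\tau)\log\frac1\epsilon\big)$ weights. At fixed depth they need a power of $1/\tau$. Squared ReLU networks attain the rate $n^{-2\beta/(2\beta+d)}$ uniformly over all reaches and all input distributions (Theorems 2 and 3, Proposition 2).

4. **The statistical conclusion holds for any generating program.** Suppose $G$ has $W$ unknown real parameters and computes each coordinate in $T$ steps. Then the risk $n^{-2\beta/(2\beta+d)}+WT/n$ is attainable up to logarithms, with no density or rank condition (Theorem 5).

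The main step is to show that almost every image can be inverted from a bounded number of its pixels, and that a network of nearly linear size can find those pixels.

### 1.2 Related Work

Chart-based constructions appear in Shaham et al. (2018), Schmidt-Hieber (2019) and Chen et al. (2022). Their constants depend on the atlas. Nakada and Imaizumi (2020), Jiao et al. (2023) and Nagler and Langer (2026) treat sets of low Minkowski dimension, and measure smoothness in the ambient space. The reach then returns through the Hölder norm: a function equal to $\pm1$ on two sheets at distance $2\tau$ has Lipschitz constant at least $1/\tau$. Euclidean covering bounds for algebraic sets (Yomdin and Comte, 2004) do not distinguish such sheets either.

Targets that depend on latent coordinates appear in the hidden manifold model of Goldt et al. (2020). Lei et al. (2019) study the inversion of a known generator. Goldberg and Jerrum (1995) bound the capacity of semi-algebraic classes, and Theorem 5 uses their counting method. Kratsios et al. (2026) prove finite sample complexity for definable networks. There the tameness assumption concerns the network, while here it concerns the data.

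Several devices in our proofs come from earlier work. Reducing a polynomial system by adding violated constraints follows Clarkson (1995) and De Loera et al. (2016). Simulating tests with a smooth activation is as in Koiran and Sontag (1997), and the median of shifted networks is from Lu et al. (2021). Proposition 2 uses the region counting of Telgarsky (2016) and Safran and Shamir (2017). Theorem 4(b) uses a dimension argument as in Barron (1993) and Kamath et al. (2020).

### 1.3 Roadmap and Notations

Section 2 collects definitions and tools. Section 3 states the results. Sections 4 and 5 prove the approximation and statistical theorems, and Section 6 concludes.

We write $\mu$ for the distribution of $x$ and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Constants $c,C$ depend only on $d$, $\beta$, and the numbers $B,\sigma$ in Section 3. Subscripts show further dependence. We take $n,D,\Delta,b\ge2$. The notation $\tilde O$ hides $C$ and powers of the logarithms of $n,D,\Delta,b$ and $2+\log(1/\tau)$.

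## 2 Preliminaries

**Definition 1 (Complexity).** A set is semi-algebraic of *complexity* $\Delta$ if it is described by a Boolean formula in the signs of nonconstant real polynomials whose degrees add up to at most $\Delta$. It has *precision* $b$ if their coefficients are integers of absolute value at most $2^b$.

**Definition 2 (Tame Generator).** A map $G:[0,1]^d\to[-1,1]^D$ is *$\Delta$-tame* if the graph of each coordinate $G_j$ is the intersection of $[0,1]^d\times\mathbb R$ with a set of complexity $\Delta$. It has precision $b$ if all these sets do. We call the coordinates *pixels*.

**Example 1 (Rendering).** Take a triangle mesh whose projected vertices are rational functions of $z$. Rationally parametrized rotations and joints, translations and perspective projection all have this form. Give each triangle a brightness that is semi-algebraic in $z$, and let each pixel record the average brightness visible in its square.

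The visible areas are piecewise rational in $z$ and in the corners of the square. So the pixel value is a single semi-algebraic function of these quantities, and $\Delta$ depends on the scene but not on $D$. For a fixed scene with rational data, $b=O(\log D)$.

**Definition 3 (Hölder Functions).** For $\beta=s+\alpha\ge1$, with $s$ an integer and $\alpha\in(0,1]$, the class $\mathcal H^\beta$ consists of the functions on $[0,1]^d$ whose derivatives up to order $s$ are bounded by $1$, and whose derivatives of order $s$ are $\alpha$-Hölder with constant $1$.

**Definition 4 (Reach).** The reach of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$.

On a compact manifold of reach at least $\tau$, two points with $\|x-x'\|\le\tau/2$ are at geodesic distance at most $2\|x-x'\|$ (Niyogi et al., 2008, Proposition 6.3).

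**Definition 5 (Networks and Circuits).** The class $\mathcal F_1(L,K)$ consists of the ReLU networks with at most $L$ layers and $K$ nonzero weights and biases, with output clipped to $[-1,1]$. The class $\mathcal F_2(L,K)$ is the same with activation $\mathrm{ReLU}^2(t)=\max\{t,0\}^2$. The magnitude of the weights is unrestricted.

A *circuit* is an acyclic network of constants, gates $+,-,\times$, and *tests* $t\mapsto\mathbb 1\{t>0\}$. A *module* is a circuit with integer constants whose output is a test.

We use the following results of real algebraic geometry. BPR stands for Basu, Pollack and Roy (2006).

**Proposition 1.** Let $m,q\ge2$.

1. (Renegar, 1992, Theorem 1.1, converted to circuits as in Blum et al., 1998, Chapter 18.) There is a module with $(mq)^{C_k}$ gates that decides whether a Boolean formula of length $m$, in the signs of $m$ polynomials of degree at most $q$, holds somewhere in $\mathbb R^k$. Its inputs are the coefficients and a code for the formula.

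2. (Milnor, 1964; BPR, Chapter 7.) The common real zero set of polynomials of degree at most $q$ in $\mathbb R^k$ has at most $(2q)^k$ connected components. The sign conditions of $m$ such polynomials have at most $(Cmq)^k$ components in total, with $C$ absolute.

3. (BPR, Section 14.1.) Given $m$ polynomials of degree at most $q$ in $(z,\theta)\in\mathbb R^k\times\mathbb R^W$, there are $(mq)^{C_k}$ polynomials in $\theta$, of degree at most $q^{C_k}$, with the following property. On each connected component of each of their sign conditions, the set of sign vectors that the original polynomials take as $z$ varies is constant.

4. (Basu and Roy, 2010.) Consider $m$ polynomial equations and weak inequalities of degree at most $q$ in $k$ variables, with integer coefficients bounded by $2^b$. If there is a solution, there is one of norm at most $2^{C_{k,q}(b+\log m)}$.

5. (Yomdin–Gromov lemma; Gromov, 1987; Binyamini and Novikov, 2019, Theorem 1.) A $d$-dimensional set of complexity $\Delta$ in $[-1,1]^k$ is the union of the images of $C_{k,\Delta,r}$ maps defined on $(0,1)^d$. These maps are $C^r$, their derivatives up to order $r$ are bounded by $1$, and their graphs have complexity $C_{k,\Delta,r}$.

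## 3 Main Results

Our first model is given by Assumptions 1–3.

**Assumption 1.** The input is $x=G(z)$ for a random $z\in[0,1]^d$ and a $\Delta$-tame generator $G$.

**Assumption 2.** The function $g=f_0\circ G$ belongs to $\mathcal H^\beta$.

**Assumption 3.** The variable $z$ has a density bounded by $B$, and the Jacobian of $G$ at $z$ has rank $d$ almost surely.

A semi-algebraic map is $C^1$ with locally constant rank outside a null set. The rank condition therefore holds whenever almost every image has finitely many preimages. It is purely qualitative, and we assume no lower bound on singular values.

Our second model is a Riemannian manifold with an intrinsically smooth target.

**Assumption 4.** The set $\mathcal M\subset[-1,1]^D$ is a compact smooth $d$-dimensional submanifold without boundary, of complexity $\Delta$. The smoothness $\beta$ is an integer, $f_0\in C^\beta(\mathcal M)$, and its covariant derivatives satisfy $\|\nabla^jf_0\|\le1$ for $0\le j\le\beta$. The distribution $\mu$ on $\mathcal M$ is arbitrary.

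In both models the inputs are i.i.d. The noise variables are i.i.d., centered, sub-Gaussian with variance proxy $\sigma^2$, and independent of the inputs.

### 3.1 Universal Approximation Theory

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1/2)$.

(a) Some $f\in\mathcal F_2(L,K)$ satisfies $\|f-f_0\|_\mu\le\epsilon$, with
$$L\le C\Delta^C\log\tfrac D\epsilon,\qquad K\le C\epsilon^{-d/\beta}+C\Delta^CD\log\tfrac D\epsilon.$$

(b) Suppose $G$ has precision $b$, and put $\ell=b+\log(D/\epsilon)$. Some $f\in\mathcal F_1(L,K)$ satisfies $\|f-f_0\|_\mu\le\epsilon$, with
$$L\le C_\Delta\,\ell\log\tfrac1\epsilon,\qquad K\le C_\Delta\big(\epsilon^{-d/\beta}+D\ell\big)\log\tfrac1\epsilon.$$

On manifolds we need neither a density nor a bound on the precision.

**Theorem 2.** Suppose Assumption 4 holds, and let $\epsilon\in(0,1/2)$.

(a) Some $f\in\mathcal F_2(L,K)$ satisfies $\|f-f_0\|_\mu\le\epsilon$, with $L\le C_{\Delta,D}\log\frac1\epsilon$ and $K\le C_{\Delta,D}\,\epsilon^{-d/\beta}$.

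(b) Suppose $\mathcal M$ has reach at least $\tau\in(0,1/2)$. Some $f\in\mathcal F_1(L,K)$ satisfies $\sup_{\mathcal M}|f-f_0|\le\epsilon$, with
$$L\le C_{\Delta,D}\log\tfrac1{\tau\epsilon}\log\tfrac1\epsilon,\qquad K\le C_{\Delta,D}\Big(\epsilon^{-d/\beta}+\log\tfrac1\tau\Big)\log\tfrac1\epsilon.$$

The term $\log(1/\tau)$ cannot be removed for ReLU networks, and bounded depth cannot achieve it.

**Proposition 2.** Let $\tau\le1/100$, and let $\mathcal M$ consist of the spheres of radii $1$ and $1-2\tau$ about the origin in $\mathbb R^{d+1}$. It has reach $\tau$ and complexity $4$. Let $f_0$ be $1$ on the outer sphere and $-1$ on the inner one, and let $\mu$ be the equal mixture of their uniform distributions. If $f\in\mathcal F_1(L,K)$ and $\|f-f_0\|_\mu\le1/2$, then
$$K\ge\tfrac14\log_2(c/\tau)\qquad\text{and}\qquad K+1\ge(c/\tau)^{1/(4L)}.$$

On this example the construction of Chen et al. (2022) uses order $\tau^{-d}$ charts.

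### 3.2 Statistical Estimation Theory

Let $\hat f_i$ minimize $\frac1n\sum_t(f(x_t)-y_t)^2$ over $\mathcal F_i(L,K)$, up to an additive error $1/n$. Take $L,K$ to be the bounds of the relevant theorem at accuracy $\epsilon=\frac13n^{-\beta/(2\beta+d)}$. The estimator is not given the generator or the manifold.

**Theorem 3.** (a) Under Assumptions 1–3,
$$\mathbb E\|\hat f_2-f_0\|_\mu^2=\tilde O\Big(\Delta^C\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac Dn\Big)\Big).$$
If $G$ has precision $b$, then also
$$\mathbb E\|\hat f_1-f_0\|_\mu^2=\tilde O\Big(C_\Delta b^2\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac Dn\Big)\Big).$$

(b) Under Assumption 4,
$$\mathbb E\|\hat f_2-f_0\|_\mu^2\le C_{\Delta,D}\,n^{-\frac{2\beta}{2\beta+d}}\log^5n.$$
If the reach is at least $\tau\in(0,1/2)$, then also
$$\mathbb E\|\hat f_1-f_0\|_\mu^2=\tilde O\Big(C_{\Delta,D}\,n^{-\frac{2\beta}{2\beta+d}}\log^2\tfrac1\tau\Big).$$

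In Example 1 we have $b=O(\log D)$. So under Assumptions 2 and 3, ReLU networks attain (1) on rendered images up to logarithmic factors.

Say that an estimator has *fixed features* if its output lies in a space of dimension at most $n$ that is chosen without the responses. The space may depend on the inputs and on $\mu$. For given tuning parameters, this covers nearest neighbors, local polynomials, Gaussian process means, graph Laplacian methods, and kernel machines with any kernel, including one learned from unlabeled data.

**Theorem 4.** Let $D\ge4d$, $\Delta\ge C$ and $B\ge3^d$. Suprema below range over the models satisfying Assumptions 1–3 with precision $C\log(D\Delta)$.

(a) With Gaussian noise,
$$\inf_{\hat f}\sup\ \mathbb E\|\hat f-f_0\|_\mu^2\ge c\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+d}}+\frac{\Delta^dD}n\Big\}.$$

(b) If $n\le\frac12(\lfloor D/d\rfloor-2)^d$, every estimator with fixed features has $\sup\mathbb E\|\hat f-f_0\|_\mu^2\ge c$. This holds without noise, and for continuous injective generators.

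Thus, for fixed $\Delta$, deep networks reach any given constant accuracy with $\tilde O(D)$ samples, while fixed features need order $D^d$.

If the estimator need not be a network, Assumption 3 can be dropped, and the dependence on the complexity becomes logarithmic for a given number of unknowns.

**Theorem 5.** Let $\{G_\theta:\theta\in\Theta\subset\mathbb R^W\}$ be a known family of generators. Suppose that for each $j$, one set of complexity $\Delta$ in the variables $(\theta,z,y)$ describes the graphs of all the functions $G_{\theta,j}$. There is an estimator such that, for every $\theta$, every distribution of $z$, and every $f_0$ with $f_0\circ G_\theta\in\mathcal H^\beta$,
$$\mathbb E\|\hat f-f_0\|_\mu^2\le C\Big(n^{-\frac{2\beta}{2\beta+d}}+\frac{W\log(nD\Delta)}n\Big)\log^2n.$$

A program with $T$ arithmetic operations and comparisons involves $2^{O(T)}$ polynomials of degree $2^{O(T)}$, so $\log\Delta=O(T)$. In particular, Theorem 5 applies to deep ReLU generators with arbitrary weights.

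## 4 Proof of Approximation Theory

We first show how networks simulate circuits.

**Lemma 1.** Each gate of a circuit can be replaced by a $\mathrm{ReLU}^2$ network of constant size so that the result equals the circuit outside a set of arbitrarily small $\mu$-measure.

*Proof.* Write $\phi=\mathrm{ReLU}^2$. The identities $t^2=\phi(t)+\phi(-t)$ and $4uv=(u+v)^2-(u-v)^2$ give exact products, and hence the identity map. The function
$$S(t)=\tfrac12\big(\phi(t)-2\phi(t-1)+\phi(t-2)\big)$$
is $0$ for $t\le0$ and $1$ for $t\ge2$. Replace each test by $S(\kappa t)$. By induction over the gates, at any fixed input all gates are exact once $\kappa$ is large enough. The sets of inputs at which all gates are exact increase with $\kappa$ to the whole space. ∎

**Lemma 2.** Fix a module and let $\ell\ge1$. There is a ReLU network of width $O(1)$ and depth $O(\ell)$, with constants depending on the module, that returns its output exactly whenever the inputs are bounded by $2^\ell$ and no test has its argument in $(0,2^{-\ell})$.

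*Proof.* All values in the module are bounded by $2^{O(\ell)}$. On such a range, a ReLU network of constant width and depth $O(\ell+\log(1/\nu))$ multiplies with error $\nu$ (Yarotsky, 2017, Proposition 3). Use it for every product. Replace each test by the ramp that is $0$ below $2^{-\ell}/3$ and $1$ above $2\cdot2^{-\ell}/3$.

As long as earlier tests are exact, the error at each gate is at most $2^{O(\ell)}\nu$. Choose $\nu=2^{-O(\ell)}$ so that this is at most $2^{-\ell}/3$. By induction, every test is exact. ∎

ReLU networks also route values exactly. For a bit $e$ and $|a|\le\Lambda$,
$$ea=\mathrm{ReLU}(a+\Lambda(e-1))-\mathrm{ReLU}(-a+\Lambda(e-1)). \tag{2}$$

Finally, a function in $\mathcal H^\beta$ is uniformly within $\epsilon$ of its piecewise Taylor polynomial on a grid of $C\epsilon^{-d/\beta}$ cubes. This is a sum of $C\epsilon^{-d/\beta}$ circuits of constant size. It is also uniformly within $\epsilon$ of a ReLU network with depth $C\log\frac1\epsilon$ and $C\epsilon^{-d/\beta}\log\frac1\epsilon$ weights (Schmidt-Hieber, 2020, Theorem 5). We call either of these the *Taylor stage*. Throughout, it suffices to obtain an error that is a constant multiple of $\epsilon$.

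### 4.1 Proof of Theorem 1

Given $x=G(z)$, we compute an approximation to some preimage of $x$ and apply the Taylor stage. The construction has five steps.

**Step 1. One polynomial equation per pixel.** At each point of the graph of $G_j$, one of its defining polynomials vanishes. Otherwise a small change in the last coordinate would preserve all signs and stay in the graph. Let $F_j$ be the square-free part of their product. Then
$$F_j\ne0,\qquad \deg F_j\le\Delta,\qquad F_j(z,G_j(z))=0\quad\text{for all }z\in[0,1]^d. \tag{3}$$
In particular, $F_j(z,y)$ has positive degree in $y$. Since it is square-free, the resultant of $F_j$ and $\partial_yF_j$ with respect to $y$ is a nonzero polynomial in $z$. Hence $\partial_yF_j(z,G_j(z))\ne0$ for almost every $z$.

Call $z$ *regular* if this holds for every $j$, the map $G$ is $C^1$ near $z$, and its Jacobian has rank $d$. By Assumption 3, $z$ is regular almost surely.

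Fix a regular $z$, let $x=G(z)$, and define $p_j(w)=F_j(w,x_j)$. These polynomials can be computed from $x$. Differentiating (3) gives
$$p_j(z)=0,\qquad \nabla p_j(z)=-\partial_yF_j(z,x_j)\,\nabla G_j(z).$$
So the gradients $\nabla p_j(z)$ span $\mathbb R^d$.

**Step 2. Reduction to finitely many candidates.** Put $R=(2\Delta)^d$. The $p_j$ lie in a vector space of dimension at most $R$. Start with $S=\emptyset$ and repeat the following $R$ times: add to $S$ the first $j$, if there is one, for which $p_j\notin\mathrm{span}\{p_i:i\in S\}$.

At the end, the selected polynomials span all the $p_j$, so their gradients at $z$ span $\mathbb R^d$. Therefore $z$ belongs to
$$Z_0=\Big\{w\in[0,1]^d:\ p_i(w)=0\text{ for }i\in S,\ \ \det\sum_{i\in S}\nabla p_i(w)\nabla p_i(w)^\top>0\Big\}.$$
By the inverse function theorem, each point of $Z_0$ is an isolated common zero of the selected polynomials. Proposition 1(2) gives $|Z_0|\le R$.

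**Step 3. Removing false candidates.** The equation $p_j(w)=0$ is weaker than $G_j(w)=x_j$, so $Z_0$ may contain points that are not preimages of $x$. Start with $Z=Z_0$ and repeat the following $R$ times: take the first $j$, if there is one, such that $G_j(w)\ne x_j$ for some $w\in Z$, and replace $Z$ by $Z\cap\{G_j=x_j\}$.

Each update removes at least one point and keeps $z$. Hence at the end
$$z\in Z\subset G^{-1}(x), \tag{4}$$
and $Z$ is described by at most $2R$ pixels.

Now start from $[0,1]^d$ and pass repeatedly to the first closed dyadic child cube that meets $Z$. After $\lceil\log_2(1/\epsilon)\rceil$ steps, the center $\hat z$ is within $C\epsilon$ of some $z'\in Z$. By (4), $g(z')=f_0(x)$. The Taylor stage applied to $\hat z$ therefore returns $f_0(x)$ up to $C\epsilon$.

**Step 4. Implementation by a squared ReLU network.** The *record* of pixel $j$ consists of $x_j$, the coefficients of $F_j$, and the polynomials and formula describing $G_j$. By Proposition 1(2), the formula can be written as a list of at most $\Delta^C$ sign vectors. So a record has length at most $\Delta^C$. Unused slots hold a dummy record that imposes no condition.

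Every decision in Steps 2 and 3 involves at most $2R+1$ records and one dyadic cube. In Step 2 it is a rank comparison, made by division-free Gaussian elimination. In Step 3 it asks whether a formula in $d$ variables is satisfiable, so Proposition 1(1) applies. Either decision is made by a module with $C\Delta^C$ gates that depends only on $d$ and $\Delta$.

Each of the $2R$ rounds runs $D$ modules in parallel. A binary tree of selections then passes on the first flagged record. Including the units that carry values between layers, these rounds use $C\Delta^C\log D$ layers with $C\Delta^CD$ weights each. The bisection adds $C\Delta^C\log(1/\epsilon)$ layers and weights. Append the Taylor stage and apply Lemma 1, with an exceptional set of measure $\epsilon^2$. The clipped output has error at most $2$ on that set. This proves (a).

**Step 5. Implementation by a ReLU network.** In this step constants also depend on $\Delta$. An integer factor of an integer polynomial of bounded degree has height at most a constant times the height of that polynomial. We may therefore take $F_j$ with integer coefficients bounded by $2^{Cb}$.

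Consider a test inside a module. Fix the pixel indices and the dyadic cube given to the module, and the outcomes of its earlier tests. There are at most $(D/\epsilon)^C$ such choices over all tests. For each choice, the argument of the test, multiplied by an integer at most $2^{C\ell}$ to clear denominators, has the form
$$u(z)=T\big(G_{j_1}(z),\dots,G_{j_m}(z)\big).$$
Here $m\le C$, and $T$ is an integer polynomial of degree at most $C$ with coefficients bounded by $2^{C\ell}$. We claim that
$$\mathrm{vol}\{z:0<|u(z)|\le\rho\}\le C(2^{C\ell}\rho)^{1/C}\qquad(0<\rho\le1). \tag{5}$$

To prove this, let $a_i(z)$ be the leading coefficient of $F_{j_i}$ in $y$. Define
$$A(z,t)=(a_1\cdots a_m)^N\prod_{(y_1,\dots,y_m)}\big(t-T(y_1,\dots,y_m)\big),$$
where each $y_i$ ranges over the complex roots of $F_{j_i}(z,\cdot)$. The product is symmetric in each group of roots. For a large constant $N$, it follows that $A$ is a nonzero integer polynomial of degree at most $C$, with coefficients bounded by $2^{C\ell}$. Also $A(z,u(z))=0$ almost everywhere.

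Write $A=t^kA'$ with $A'(\cdot,0)\not\equiv0$. For almost every $z$ with $0<|u(z)|\le\rho$, we have $A'(z,u(z))=0$, and thus $|A'(z,0)|\le2^{C\ell}\rho$. A nonzero integer polynomial of degree at most $q$ has supremum at least $c_q$ on the cube. Its sublevel set at height $t$ therefore has volume at most $C_qt^{1/q}$ (Carbery and Wright, 2001). This proves (5).

Take $\rho=2^{-C'\ell}$ with $C'$ large. By (5), the density bound and a union bound, with probability at least $1-\epsilon^2$ no test has its argument in $(0,2^{-C''\ell})$. On this event Lemma 2 simulates every module exactly, and (2) routes the records exactly.

The $2R$ rounds have total depth $C\ell$ and use $CD\ell$ weights. The bisection has constant width and depth $C\ell\log(1/\epsilon)$. Appending the Taylor stage proves (b). ∎

### 4.2 Proof of Theorem 2

We first find a bounded number of parametrizations in which every intrinsically smooth function is smooth. For this we parametrize the manifold together with its tangent spaces.

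**Lemma 3.** Under Assumption 4, $\mathcal M$ is the union of the images of $C_{\Delta,D}$ maps $\psi_i:(0,1)^d\to\mathcal M$, with graphs of complexity $C_{\Delta,D}$, such that each $g_i=f_0\circ\psi_i$ extends to an element of $C_{\Delta,D}\mathcal H^\beta$.

*Proof.* Let $P_x$ be the matrix of the orthogonal projection onto $T_x\mathcal M$. By the Tarski–Seidenberg theorem, the set
$$\{(x,P_x):x\in\mathcal M\}\subset[-1,1]^{D+D^2}$$
has complexity $C_{\Delta,D}$. It has dimension $d$. Apply Proposition 1(5) to it with $r=\beta$, and write the resulting maps as $(\psi_i,P_i)$.

The covariant derivative of a tangent field $V$ along $\psi_i$ is $P_i\partial_aV$. Hence
$$\partial_a\big[\nabla^jf_0(V_1,\dots,V_j)\big]=\nabla^{j+1}f_0(\partial_a\psi_i,V_1,\dots,V_j)+\sum_l\nabla^jf_0(V_1,\dots,P_i\partial_aV_l,\dots,V_j).$$
By induction, a derivative of $g_i$ of order $r\le\beta$ is a sum of boundedly many terms $\nabla^jf_0(V_1,\dots,V_j)$ with $j\le r$. Each $V_l$ is a fixed polynomial in the derivatives of $\psi_i$ and $P_i$ up to order $r$. All these quantities are bounded. ∎

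In the rest of this subsection, constants depend on $\Delta$ and $D$. By Proposition 1(1), one module decides the question
$$\text{is there }z\in Q\cap(0,1)^d\text{ with }\psi_i(z)\in E\,? \tag{6}$$
Its inputs are the corners of the boxes $Q,E$ and a vector $\theta_i\in\mathbb R^C$ describing $\psi_i$.

Given a box $E$ that meets $\mathcal M$, select the first $i$ for which (6) holds with $Q=[0,1]^d$. Bisect $Q$ as in Step 3, and apply the Taylor stage of $g_i$. This uses $C\log(1/\epsilon)$ modules. It returns $f_0(x')$ up to $C\epsilon$ for some $x'\in E\cap\mathcal M$. Taking $E=\{x\}$ and applying Lemma 1 proves (a).

For (b), let $\varrho=2^{-k}$ be the largest power of two not exceeding $\min\{\tau/(4\sqrt D),\epsilon/2\}$. Suppose we have $\tilde x\in\varrho\mathbb Z^D$ with $\|\tilde x-x\|_\infty\le\varrho$. Run the procedure with $E=\tilde x+[-\varrho,\varrho]^D$. Then $\|x-x'\|\le2\sqrt D\varrho\le\tau/2$. So the geodesic distance is at most $C\varrho$, and $|f_0(x)-f_0(x')|\le C\epsilon$. This is the only use of the reach.

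*Making the tests stable.* The vector $\theta_i$ is an arbitrary real vector, so Lemma 2 does not apply directly. However, all corners now lie in $\varrho\mathbb Z\cap[-2,2]$. Fix the corners and the outcomes of earlier tests, and clear denominators. The test arguments then form a family $\mathcal T$ of at most $2^{Ck}$ integer polynomials in $\theta_i$, of degree at most $C$ and with coefficients bounded by $2^{Ck}$.

Consider the system in $(\theta,t)$ consisting of $t\ge0$ and, for each $T\in\mathcal T$,
$$T(\theta)=0\ \text{ if }T(\theta_i)=0,\qquad t\,\mathrm{sign}(T(\theta_i))\,T(\theta)\ge1\ \text{ otherwise}.$$
It is solved by $\theta_i$ and a large $t$. By Proposition 1(4), it has a solution $(\theta_i',t)$ of norm at most $2^{Ck}$.

Replacing $\theta_i$ by $\theta_i'$ changes no test outcome on grid inputs, so the module still answers (6). Every nonzero test argument now has absolute value at least $2^{-Ck}$. Lemma 2 implements each module with depth and size $Ck$.

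*Rounding the input.* Binary search with ramps rounds a bounded number down to $\varrho\mathbb Z$, using depth and size $Ck$. The ramps can be chosen so that the result is exact unless the number is within $\varrho/(8D)$ of the grid.

Apply this rounding to the $2D+1$ shifted inputs $x+\frac{a\varrho}{2D+1}(1,\dots,1)$, for $0\le a\le2D$, and run one copy of the network on each. Each coordinate spoils at most one shift. So at least $D+1$ copies return $f_0(x)$ up to $C\epsilon$, and so does the median of all copies. The median is computed by a ReLU network of constant size.

The total depth is $Ck\log\frac1\epsilon$, and the total size is $C(k+\epsilon^{-d/\beta})\log\frac1\epsilon$. Since $k\le C\log\frac1{\tau\epsilon}$, this proves (b). ∎

### 4.3 Proof of Proposition 2

Let $E$ be the set of unit vectors $u$ with $f(u)>0>f((1-2\tau)u)$. For $u\notin E$, the average squared error at these two points is at least $1/2$. So $E$ has probability at least $1/2$. By averaging, $E$ covers at least half of the unit circle in some plane through the origin.

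Let $p_l$ be the number of units in hidden layer $l$ with a nonzero incoming weight. The plane is covered by at most $N=\prod_l(p_l+1)^2$ convex sets on which the unclipped network is affine. Hence $\{f>0\}$ is a union of at most $N$ convex sets in this plane.

Let $A$ be one of them, and let $u\in A\cap E$. Suppose $A$ contains unit vectors on both sides of $u$, at angles between $3\sqrt\tau$ and $\pi/4$. Their chord crosses the ray through $u$ at radius at most $\cos(3\sqrt\tau)\le1-2\tau$. By convexity $(1-2\tau)u\in A$, a contradiction.

Thus $A\cap E$ has length at most $6\sqrt\tau$ in each arc of length $\pi/4$. It follows that $48N\sqrt\tau\ge\pi$. Both claims follow from $N\le\min\{4^K,(K+1)^{2L}\}$. ∎

## 5 Proof of the Statistical Estimation Theory

We use a standard oracle inequality. Let $\mathcal F$ be a class of functions bounded by $1$. Let $\mathcal N$ be its largest covering number at radius $n^{-2}$ in the empirical $L^1$ norm of $n$ points. If $|f_0|\le1$ and $\hat f$ minimizes the empirical risk over $\mathcal F$ up to $1/n$, then
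$$\mathbb E\|\hat f-f_0\|_\mu^2\le2\inf_{f\in\mathcal F}\|f-f_0\|_\mu^2+\frac{C(1+\log\mathcal N)\log^2n}n. \tag{7}$$
This is Theorem 11.4 of Györfi et al. (2002) combined with truncation of the responses; see the supplement of Kohler and Langer (2021).

### 5.1 Bias-Variance Trade-off: Proof of Theorem 3

A fixed architecture with $K$ weights and $L$ layers has pseudo-dimension $O(KL\log K)$ for the ReLU, and $O(KL^2+KL\log K)$ for the squared ReLU (Bartlett et al., 1998, 2019). These bounds do not involve the magnitude of the weights.

There are at most $(L(K+D))^{CK}$ architectures. A bounded class of pseudo-dimension $V$ has $\log\mathcal N\le CV\log n$ (Györfi et al., 2002, Theorem 9.4). Therefore
$$\log\mathcal N\le CKL\log(L(K+D))\log n\quad\text{for }\mathcal F_1,$$
$$\log\mathcal N\le CKL\big(L+\log(K+D)\big)\log n\quad\text{for }\mathcal F_2.$$
Insert the values of $K,L$ from Theorems 1 and 2 into (7). The approximation term is at most $2\epsilon^2$, and $\epsilon^{-d/\beta}/n\le C\epsilon^2$. This gives all four bounds. ∎

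### 5.2 Lower Bounds: Proof of Theorem 4

**(a)** The generator $G(z)=(z,0)$ gives the classical bound $cn^{-2\beta/(2\beta+d)}$ (Stone, 1982).

For the second term, let $z$ be uniform. Write $z=w+\frac e2(1,0,\dots,0)$ with $e=\mathbb 1\{z_1\ge1/2\}$. Divide the range of $w$ into $D-d$ equal slabs, and each slab into $k^d$ equal boxes, where $k=\lfloor c\Delta\rfloor\ge1$. There are $J=(D-d)k^d$ boxes.

Assign a bit to each box, and let $\omega(w)$ be the bit of the box containing $w$. The first $d$ pixels record $w$. The remaining pixels, one per slab, record
$$\mathbb 1\{w\in\text{slab}\}\cdot\big(e\oplus\omega(w)\big),$$
where $\oplus$ is addition modulo $2$. Each pixel is described by $Ck$ linear polynomials. The generator is therefore $\Delta$-tame with the stated precision. It is injective and has rank $d$ almost everywhere.

The visible bit $v=e\oplus\omega(w)$ is uniform and independent of $w$, so $\mu$ does not depend on $\omega$. Take $g(z)=\kappa z_1$ with $\kappa\le1$. Then
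$$f_\omega(x)=\kappa\big(w_1+\tfrac12(v\oplus\omega(w))\big).$$
Changing one bit of $\omega$ changes $f_\omega$ by $\kappa/2$ in absolute value on a set of measure $1/J$, and these sets are disjoint. The Kullback–Leibler divergence between the two laws of the sample is $n\kappa^2/(8\sigma^2J)$. With $\kappa^2=c\min\{1,J/n\}$, Assouad's lemma gives risk at least $c\kappa^2$.

**(b)** The images will show $d$ spots, each moving along its own row of pixels. The pixels of each row are wired in an unknown order.

Put $m=\lfloor D/d\rfloor-1$. Let $\varphi$ interpolate linearly between the points $(-\frac13,0)$, $(\frac13,\frac12)$, $(\frac23,1)$ and $(\frac43,0)$, and vanish elsewhere. Let $\pi_1,\dots,\pi_d$ be permutations of $\{0,\dots,m\}$ that fix $m$. Define
$$G_{l,\pi_l(a)}(z)=\varphi(mz_l-a),\qquad 1\le l\le d,\quad 0\le a\le m,$$
and set any remaining pixels to zero. This generator is continuous and injective, with bounded complexity and precision $O(\log D)$.

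Let the $z_l$ be independent, each uniform on the union of the middle thirds of the intervals $[a/m,(a+1)/m]$, $0\le a<m$. The density is at most $3^d$, and the rank is $d$ almost surely.

In each row exactly one pixel is lit. Its index $k$ is uniform on $\{0,\dots,m-1\}$, and its value is $\varphi(u)$ for an independent $u$ uniform on $[\frac13,\frac23]$. Hence $\mu$ is a product measure that does not depend on the permutations.

Take $g(z)=c\prod_l(z_l-\frac12)$. Then $f_0=c\prod_lh_{\pi_l}(k_l,u_l)$, where
$$h_\pi(k,u)=\bar h_\pi(k)+\frac{u-1/2}m,\qquad \bar h_\pi(k)=\frac{\pi^{-1}(k)+1/2}m-\frac12.$$

Draw the permutations independently and uniformly. The function $\bar h_\pi$ has mean zero in $k$, squared norm $(1-m^{-2})/12\ge1/16$, and expectation zero over $\pi$. By symmetry, its second moment operator is a multiple of the identity on the $(m-1)$-dimensional space of mean-zero functions of $k$. The other summand is orthogonal to that space and has squared norm $1/(108m^2)$. So $\Sigma_1=\mathbb E[h_\pi\otimes h_\pi]$ satisfies
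$$\mathrm{tr}\,\Sigma_1\ge\frac1{16},\qquad \|\Sigma_1\|\le\frac{\mathrm{tr}\,\Sigma_1}{m-1}.$$

The second moment operator of $f_0$ is $\Sigma=c^2\Sigma_1^{\otimes d}$. The feature space of the estimator is independent of the permutations and has dimension at most $n$. Therefore
$$\mathbb E\|\hat f-f_0\|_\mu^2\ge\mathrm{tr}\,\Sigma-n\|\Sigma\|\ge c^2\,16^{-d}\Big(1-\frac n{(m-1)^d}\Big).$$
The last factor is at least $1/2$. ∎

### 5.3 Arbitrary Generating Programs: Proof of Theorem 5

Cover $[0,1]^d$ by the $n^d$ closed cubes of side $1/n$. Let $\zeta_\theta(x)$ be the center of the first cube that meets $G_\theta^{-1}(x)$, or the origin if there is none. At the true parameter, $|g(\zeta_\theta(x))-f_0(x)|\le C/n$ for every image $x$.

Fix $x_1,\dots,x_n$. For each $x_t$ and each cube, apply Proposition 1(3) to the statement that the cube meets $G_\theta^{-1}(x_t)$. Together this produces at most $n^{d+1}(D\Delta)^C$ polynomials in $\theta$, of degree at most $\Delta^C$. The vector $(\zeta_\theta(x_t))_{t\le n}$ is constant on each component of their sign conditions. By Proposition 1(2), it takes at most $(nD\Delta)^{CW}$ values.

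Let $\mathcal G\subset\mathcal H^\beta$ be a uniform $\epsilon$-net with $\log|\mathcal G|\le C\epsilon^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959). The class $\{h\circ\zeta_\theta:h\in\mathcal G,\ \theta\in\Theta\}$ approximates $f_0$ within $\epsilon+C/n$, and
$$\log\mathcal N\le C\epsilon^{-d/\beta}+CW\log(nD\Delta).$$
Apply (7) with $\epsilon=n^{-\beta/(2\beta+d)}$. ∎

## 6 Conclusion

For data with an algebraic generating mechanism, regression by deep networks does not require an atlas. The minimax risk is governed by the number of latent parameters and the number of pixels. Deep networks attain it with a number of samples nearly linear in $D$, where fixed features need order $D^d$. On algebraic manifolds, small reach costs ReLU networks only logarithmically many weights, provided that the depth grows.

The results have three limitations. The inputs are observed exactly. We analyze the empirical risk minimizer and do not claim that it can be computed efficiently. The dependence on $\Delta$ is shown to be polynomial only for squared ReLU networks on tame generators, and the constants in Theorem 2 also depend on $D$. It remains open whether networks of nearly linear size suffice without the rank condition, as would be needed for quantized images.
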